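# Rigidity of Barrier Directions in CLF-CBF Complementarity Control with Multiple Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementarity controller of Yi, Koga, Gavrea, and Atanasov enforces one control barrier function through a correction whose direction is almost arbitrary. We determine how much of this freedom survives with several barriers. We assume that there are $m\ge3$ independent inputs, that barriers of every orientation may occur, and that each barrier receives its direction without reference to the other barriers or the nominal input. The complementarity problem is solvable for all sets of at most three barriers with independent normals if and only if, up to scale, the directions are the images of the normals under one positive definite matrix. No continuity is assumed. If solvability is required instead for all independent sets with feasibility margin above $\varepsilon$, the largest possible angular departure from a linear rule is $\Theta(\min\{1,\varepsilon\log m\})$. Solvability for three barriers forces the controller's null-space term to vanish for some barrier when $m$ is odd, and to come from one skew-symmetric matrix when its gain is adjustable.

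## I. Introduction

Safety requirements rarely come one at a time. A robot has to avoid several obstacles while it approaches its goal, and its designer seldom knows which of them it will meet together. Control Lyapunov functions (CLFs) and control barrier functions (CBFs) suit this situation because each requirement adds one affine constraint to a quadratic program (QP) [2]. The resulting controllers may, however, have undesired stable equilibria [3], [4].

Yi et al. [1] replace the QP by a differential complementarity problem (DCP) with one CLF and one CBF. Their controller is well defined for any correction direction that increases the barrier function, and they tilt this direction by a null-space term to remove undesired equilibria. Gonçalves et al. [5] impose circulation through a chosen skew-symmetric matrix and merge multiple barriers into one. They note that the hairy ball theorem excludes continuous nonvanishing circulation in odd dimensions. Recent closed-form methods for multiple barriers [6], [7] give conditions on the constraints under which their corrections succeed. Oblique corrections also govern reflected processes, where existence for a given set of directions is characterized by the completely-$S$ matrix condition [8], and where directions of the form "matrix times normal" are used as a hypothesis [9]. These works start from given directions. To our knowledge, the rules for choosing directions that work for all combinations of constraints have not been classified.

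The first contribution of this paper is that classification, for $m\ge3$ inputs and directions assigned to barriers of all orientations, one barrier at a time and independently of the nominal input. Existence of solutions for up to three barriers forces the rule to be linear, and so does uniqueness (Theorem 1). The conclusion fails for two barriers and for two inputs. Under the same assumptions, the obstruction in odd dimensions persists for discontinuous rules and for rules that use the whole shape of the obstacle.

The second contribution is a sharp quantitative form of this result (Theorem 2). A rule at angular distance $\delta$ from the linear rules fails on at most $m$ barriers whose feasibility margin is at least a constant times $\delta/\log m$. An explicit rule shows that the dependence on both $\delta$ and $m$ is optimal.

The exact classification is related to the fundamental theorem of projective geometry [10], to Kakutani's characterization of Euclidean norms [11], and to the projective rigidity of order types [12]. Our proof uses von Staudt's construction of addition by lines and Hyers' doubling argument [13]. The logarithm comes from the theory of quasi-linear maps: the upper bound adapts arguments of Enflo, Lindenstrauss, and Pisier [14] and of Maurey [15], and the example uses the Kalton–Peck map [16]. Cuesta [17] applies that theory to the stability of Wigner's theorem. The new steps are the passage from solvability to a quasi-linear map, with constants independent of the dimension and the gain, and the solvability of the example.

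## II. Preliminaries

Consider the system $\dot x=f(x)+G(x)u$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A CLF $V$ and a CBF $h$ impose the conditions
$$F_l+\mathcal L_GV\,u\le0,\qquad F_h+\mathcal L_Gh\,u\ge0,$$
where $F_l=\mathcal L_fV+\alpha_l(V)$, $F_h=\mathcal L_fh+\alpha_h(h)$, and $\alpha_l,\alpha_h$ are (extended) class $\mathcal K$ functions. We consider barriers with $\mathcal L_Gh\neq0$ at the state of interest.

The controller of [1] first computes a nominal input $r=w_l\bar u_l$ from a complementarity condition involving only the CLF. It then applies
$$u=r+w_h\bar u_h,\qquad 0\le\bar u_h\perp F_h+\mathcal L_Gh\,u\ge0. \tag{1}$$
This has a unique solution whenever $\mathcal L_Gh\,w_h>0$. To remove undesired equilibria, [1] takes $w_l=-\mathcal L_GV^\top$ and
$$w_h=\mathcal L_Gh^\top+k\,w_p,\qquad \mathcal L_Gh\,w_p=0,\qquad Gw_p\ne0, \tag{2}$$
with a large gain $k$.

Norms are Euclidean unless marked otherwise, and $\nu(y)=y/\|y\|$. A matrix $M$, not necessarily symmetric, is *positive definite* if $y^\top My>0$ for all $y\ne0$. We use three standard facts. The first two concern the linear complementarity problem (LCP) $0\le z\perp Bz+q\ge0$.

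- **(F1)** If no $y\neq0$ satisfies $y_i(By)_i\le0$ for all $i$, then $B$ is a $P$ matrix, that is, its principal minors are positive. For a $P$ matrix, the LCP has exactly one solution for every $q$ [18, Sec. 3.3].
- **(F2)** If $z^\top Bz>0$ for all nonzero $z\ge0$, the LCP has a solution for every $q$ [18, Sec. 3.8].
- **(F3)** If $H$ is positive definite and $K$ is nonempty, closed, and convex, exactly one $v\in K$ satisfies $(Hv)^\top(v'-v)\ge0$ for all $v'\in K$ [19, Sec. 2.3].

## III. Problem Statement

For barriers $h_1,\dots,h_N$, the direct extension of (1) has one complementarity pair per barrier:
$$u=r+\sum_i w_iz_i,\qquad 0\le z_i\perp F_{h_i}+\mathcal L_Gh_i\,u\ge0.$$
Fix a state $x$. Let $a_i=\nu(\mathcal L_Gh_i^\top)$ be the unit *normal* of the $i$th barrier, and let $q_i=(F_{h_i}+\mathcal L_Gh_i\,r)/\|\mathcal L_Gh_i\|$. With $A=[a_1\cdots a_N]$ and $W=[w_1\cdots w_N]$, the correction $v=u-r$ is determined by
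$$v=Wz,\qquad 0\le z\perp A^\top Wz+q\ge0. \tag{3}$$

**Assumption 1.** $\operatorname{rank}G(x)=m\ge3$.

Every unit vector of $\mathbb R^m$ is then the normal of some barrier, for instance that of a small spherical obstacle next to $x$.

**Definition 1.** A *design* is a set $\mathcal R$ of pairs $(a,w)\in\mathbb R^m\times\mathbb R^m$ with $\|a\|=1$ and $a^\top w>0$, in which every unit vector $a$ appears at least once. It is *linear* if there is a positive definite $M$ such that $w$ is a positive multiple of $Ma$ for all $(a,w)\in\mathcal R$.

Any procedure that assigns a direction field to each barrier separately produces a design at $x$. It may use the plant, the state, and the entire function $h$, so one normal may carry several directions. It need not be continuous or measurable.

A *family* is a finite list of pairs from $\mathcal R$. It is *independent* if its normals are linearly independent. For an independent family, an input satisfying all the constraints always exists, and $q$ ranges over $\mathbb R^N$ as $r$ varies. As in [1], we ask for a solution for every $q$, and call the family *solvable* if (3) has one.

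**Definition 2.** The *margin* of an independent family and the *defect* of a design are
$$\rho=\max_{\|y\|=1}\min_i a_i^\top y,\qquad \delta(\mathcal R)=\inf_{L\text{ invertible}}\ \sup_{(a,w)\in\mathcal R}\angle(Lw,a).$$

The margin equals the distance from $0$ to the convex hull of the normals. It measures how compatible the barriers are, since some safe correction has norm at most $\max_i(-q_i)_+/\rho$. Linear designs have defect zero, and $L=I$ shows that $\delta(\mathcal R)\le\pi/2$.

**Problem.** Determine the designs whose independent families are all solvable. Determine how large the defect can be if only those with margin above $\varepsilon$ must be solvable.

## IV. Geometry of Solvable Complementarity Problems

Suppose that all independent families with margin above $\varepsilon\ge0$ are solvable. A solution of (3) with $q<0$ has $A^\top Wz>0$, so $c^\top Wz>0$ for each nonzero $c$ in the cone generated by the normals. This gives the only property used in this section.

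**Condition $(K_\varepsilon)$.** For every independent family with margin above $\varepsilon$ and every nonzero $c\in\operatorname{cone}(a_1,\dots,a_N)$, some $i$ has $c^\top w_i>0$.

In Propositions 1–3, $\mathcal R$ satisfies $(K_\varepsilon)$, $m\geq3$, and $\varepsilon\ge0$ is below a sufficiently small absolute constant. The symbol $O(\varepsilon)$ denotes a scalar or vector whose norm is at most an absolute constant times $\varepsilon$. In particular, it vanishes when $\varepsilon=0$.

We first construct a substitute for the transpose of the design.

**Proposition 1.** *There is a map $\psi$ from $\mathbb R^m\setminus\{0\}$ to the unit sphere, with $\psi(tc)=\operatorname{sign}(t)\psi(c)$ for $t\ne0$, such that for all $(a,w)\in\mathcal R$,*
$$\psi(c)^\top a>3\varepsilon\ \Longrightarrow\ c^\top w>0. \tag{4}$$

*Proof.* Fix $c\neq0$. Let $\mathcal N_c$ be the set of normals that carry some direction $w$ with $c^\top w\le0$. We claim that there is a unit vector $y(c)$ with $y(c)^\top a\le\varepsilon$ for all $a\in\mathcal N_c$.

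Otherwise the open sets $\{y:y^\top a>\varepsilon\}$, $a\in\mathcal N_c$, cover the unit sphere. Take a finite subcover, and let $P$ be the convex hull of its normals. The support function of $P$ exceeds $\varepsilon$ on the sphere, so $0$ is interior to $P$. The ray through $c$ leaves $P$ through a facet whose hyperplane is at distance greater than $\varepsilon$ from $0$. By Carathéodory's theorem, the exit point is a convex combination of affinely independent vertices of this facet. These vertices are linearly independent, have margin above $\varepsilon$, and lie in $\mathcal N_c$. This contradicts $(K_\varepsilon)$.

Next, $\|y(c)+y(-c)\|\le2\varepsilon$. If not, $a=\nu(y(c)+y(-c))$ has $y(\pm c)^\top a>\varepsilon$, and a direction carried by $a$ satisfies both $c^\top w>0$ and $-c^\top w>0$.

Choose one generator $c$ of each line through $0$, and set $\psi(tc)=\operatorname{sign}(t)y(c)$. The two estimates give (4). ∎

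We record three consequences. Applying (4) to $\pm c$ gives
$$(a,w)\in\mathcal R,\quad c^\top w=0\ \Longrightarrow\ |\psi(c)^\top a|\le3\varepsilon. \tag{5}$$
For nonzero vectors $c_i$,
$$\textstyle\sum_i c_i=0\ \Longrightarrow\ \operatorname{dist}\big(0,\operatorname{conv}\{\psi(c_i)\}\big)\le3\varepsilon. \tag{6}$$
Indeed, otherwise some unit $a$ has $\psi(c_i)^\top a>3\varepsilon$ for all $i$, and (4) gives $\sum_i c_i^\top w>0$.

Finally, let $l\le3$, and suppose that the least singular value of $[\psi(c_1)\cdots\psi(c_l)]$ is at least an absolute constant $\sigma>0$. The $c_i$ are then independent by (6), and for $s\ne0$,
$$\psi\Big(\sum_i s_ic_i\Big)=\sum_i t_i\operatorname{sign}(s_i)\,\psi(c_i)+O(\varepsilon),\qquad 0\le t_i=O(1). \tag{7}$$
To see this, apply (6) to $-\sum_i s_ic_i$ and the nonzero vectors $s_ic_i$. The convex weight $\theta$ of the first vector satisfies $\theta\ge\sigma(1-\theta)/\sqrt3-3\varepsilon$. It is therefore bounded below, and division by $\theta$ gives (7).

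**Proposition 2.** *For each three-dimensional subspace $U\subseteq\mathbb R^m$, there is an injective linear map $L_U:U\to\mathbb R^m$ with $\psi(c)=\nu(L_Uc)+O(\varepsilon)$ on $U\setminus\{0\}$.*

*Proof.* *(i) Choice of a frame.* Pick nonzero $c_1,c_2,c_3\in U$ in turn, so that $c_j$ is orthogonal to a direction carried by the normal $\psi(c_i)$ for each $i<j$. By (5), the vectors $\psi(c_i)$ have pairwise inner products $O(\varepsilon)$. Hence $\psi(c_i)=e_i+O(\varepsilon)$ for some orthonormal $e_1,e_2,e_3$, and the $c_i$ form a basis of $U$.

Let $w$ be a direction carried by $\nu(e_1+e_2+e_3)$. By (4), $c_i^\top w>0$, so we may rescale the $c_i$ to have $c_i^\top w=1$. For $i\ne j$, (7) gives $\psi(c_i-c_j)=te_i-t'e_j+O(\varepsilon)$ with $t,t'\ge0$, and (5) gives $t-t'=O(\varepsilon)$.

Define $L_Uc_i=e_i$, and put $\phi=\psi\circ L_U^{-1}$ on the nonzero vectors of $E=\operatorname{span}(e_1,e_2,e_3)$. Then $\phi$ also satisfies (7), and
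$$\phi(y)=\nu(y)+O(\varepsilon) \tag{8}$$
holds for $y=e_i$ and $y=e_i-e_j$. It remains to prove (8) for all nonzero $y\in E$.

*(ii) Proof on a cone.* Let $\Delta=\operatorname{conv}\{0,e_1,e_2\}$. For $s=s_1e_1+s_2e_2\in\Delta$, the vector $e_3-s$ is a convex combination of $e_3$, $e_3-e_1$, and $e_3-e_2$. By (7), there is a map $T=T_1e_1+T_2e_2:\Delta\to\Delta$, fixing the vertices, such that
$$\phi(e_3-s)=\nu(e_3-T(s))+O(\varepsilon).$$

Suppose that $s'-s$ is parallel to $d\in\{e_1,e_2,e_1-e_2\}$. Applying (7) to the pair $e_3-s$, $d$ gives
$$e_3-T(s')=t\,(e_3-T(s))+t'd+O(\varepsilon).$$
The $e_3$ component shows that $t=1+O(\varepsilon)$. Thus $T(s')-T(s)$ is within $O(\varepsilon)$ of a multiple of $d$.

Put $\sigma_i(t)=T_i(te_i)$. The choices $d=e_1,e_2$ give $T_i(s)=\sigma_i(s_i)+O(\varepsilon)$. The choice $d=e_1-e_2$ then gives
$$\sigma_1(s_1)+\sigma_2(s_2)=\sigma_1(s_1+s_2)+O(\varepsilon).$$
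Setting $s_1=0$ shows that $\sigma_2=\sigma_1+O(\varepsilon)$. Hence $D(t)=\sigma_1(t)-t$ is additive on $[0,1]$ up to $O(\varepsilon)$, with $|D|\le1$ and $D(1)=0$. In particular,
$$D(t)=\tfrac12D(2t)+O(\varepsilon)\quad(t\le\tfrac12),\qquad D(t)=-D(1-t)+O(\varepsilon).$$
Therefore $\sup|D|\le\frac12\sup|D|+O(\varepsilon)$, and so $T(s)=s+O(\varepsilon)$. This proves (8) on the cone generated by $e_3-\Delta$.

*(iii) Extension.* That cone contains a closed ball of $E$ with radius $2$ and a center $o$ of norm $O(1)$. Let $y\in E$ be a unit vector. Within distance $1$ of $o$, choose $b\in E$ at distance at least $1$ from $\mathbb Ry$, and then $b'\in E$ at distance at least $1$ from $\operatorname{span}(y,b)$. The vectors $y,b,b'$ have bounded norms and span a volume of at least $1$, so their least singular value is bounded below.

Equation (8) holds at $b$, $b+y$, $b'$, and $b'+y$. Applying (7) to $y=(b+y)-b$ and to $y=(b'+y)-b'$ gives
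$$\phi(y)=ty+\tau b+O(\varepsilon)=t'y+\tau'b'+O(\varepsilon),\qquad t\ge0.$$
Comparing the two expressions yields $\tau=O(\varepsilon)$. Since $\phi(y)$ is a unit vector, (8) follows. ∎

The next step assigns consistent lengths to the vectors $\psi(c)$.

**Proposition 3.** *There is a map $\Phi:\mathbb R^m\to\mathbb R^m$ such that $\Phi(tc)=t\Phi(c)$ for all real $t$, $\Phi(c)$ is a positive multiple of $\psi(c)$ for $c\ne0$, and, with $\eta=O(\varepsilon)$,*
$$\|\Phi(c+c')-\Phi(c)-\Phi(c')\|\le\eta\,\big(\|\Phi(c)\|+\|\Phi(c')\|\big). \tag{9}$$

*Proof.* Fix $c_0\ne0$. Consider only three-dimensional subspaces $U$ containing $c_0$, and scale $L_U$ so that $\|L_Uc_0\|=1$. We claim that
$$L_{U'}c=L_Uc+O(\varepsilon)\|L_Uc\|\qquad\text{for }c\in U\cap U'. \tag{10}$$
For $c\in\mathbb Rc_0$, this follows from Proposition 2. Otherwise choose $c_1\in\operatorname{span}(c_0,c)$ so that $e_0=L_Uc_0$ and $e_1=L_Uc_1$ are orthonormal. Proposition 2 gives $L_{U'}c_1=t(e_1+O(\varepsilon))$ for some $t>0$. Applied at $c_0+c_1$, it gives $\nu(e_0+te_1)=\nu(e_0+e_1)+O(\varepsilon)$. Hence $t=1+O(\varepsilon)$, and (10) follows by linearity.

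For each line through $0$, choose one $U$ containing it and $c_0$. On that line set $\Phi(c)=\|L_Uc\|\psi(c)$, with $\Phi(0)=0$. By (10) and Proposition 2, $\Phi(c)=L_Uc+O(\varepsilon)\|L_Uc\|$ for *every* $U$ containing $c_0$ and $c$. Taking $U$ to contain $c_0,c,c'$ proves (9). ∎

The following estimate is a variant of the known logarithmic bound for quasi-linear maps [14]–[17]. We include a proof because (9) measures the error by $\Phi$ itself rather than by a norm on the domain.

**Proposition 4.** *Let $m\ge3$. Suppose that $\Phi:\mathbb R^m\to\mathbb R^m$ satisfies (9) and $\Phi(tc)=t\Phi(c)$, and vanishes only at $0$. If $\eta\log m$ is below a small absolute constant, there is a matrix $L$ with $\|Lc-\Phi(c)\|\le O(\eta\log m)\|\Phi(c)\|$ for all $c$.*

*Proof.* If $\eta=0$, then $\Phi$ is linear. Let $\eta>0$.

We first reduce to a Borel map. Expanding in a basis and using (9) gives $\|\Phi(c)\|\le\kappa\|c\|$ for some finite $\kappa$. By (9) again, each $c'\ne0$ has a neighborhood on which $\|\Phi(c)-\Phi(c')\|\le2\eta\|\Phi(c')\|$. Finitely many such neighborhoods cover the unit sphere. Use them to replace $\Phi$ by a piecewise constant Borel map on a Borel set containing one unit vector from each line, and extend homogeneously. The relative change is $O(\eta)$, and (9) persists with $\eta$ multiplied by an absolute constant. We may thus assume that $\Phi$ is Borel.

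Take vectors $c_1,\dots,c_J$ with $J\le2^j$ and independent standard normal variables $g_i$. Put $X=\sum_i g_ic_i$ and $Z=\sum_i g_i\Phi(c_i)$. We claim that
$$\|\Phi(X)-Z\|_{L^2}\le\gamma_j\|Z\|_{L^2},\qquad \gamma_j=(1+\sqrt2\,\eta)^j-1. \tag{11}$$
For $j=0$, this is homogeneity. For the inductive step, split the sums into halves, $X=X'+X''$ and $Z=Z'+Z''$. The errors $\Phi(X')-Z'$ and $\Phi(X'')-Z''$ are independent and have mean zero, because $\Phi$ is odd. Their sum therefore has norm at most $\gamma_{j-1}\|Z\|_{L^2}$. By (9), the remaining error is at most
$$\eta(1+\gamma_{j-1})\big(\|Z'\|_{L^2}+\|Z''\|_{L^2}\big)\le\sqrt2\,\eta(1+\gamma_{j-1})\|Z\|_{L^2}.$$
Adding the two bounds proves (11).

Since $X$ and $Z$ are centered and jointly Gaussian, the best mean-square estimate of $Z$ from $X$ has the form $LX$. It is at least as good as $\Phi(X)$, so
$$\sum_i\|Lc_i-\Phi(c_i)\|^2=\mathbb E\|LX-Z\|^2\le\gamma_j^2\sum_i\|\Phi(c_i)\|^2. \tag{12}$$

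Now let $J=m^2+1$ and $j=\lceil\log_2J\rceil$, so that $\gamma_j=O(\eta\log m)$. Suppose that $\|\Phi(c_i)\|=1$ for all $i$. Apply (12) to the vectors $\sqrt{\pi_i}\,c_i$ for each probability vector $\pi$. The minimax theorem gives $\inf_L\max_i\|Lc_i-\Phi(c_i)\|\le\gamma_j$. Thus any $m^2+1$ of the closed convex sets
$$\{L\in\mathbb R^{m\times m}:\|Lc-\Phi(c)\|\le2\gamma_j\},\qquad \|\Phi(c)\|=1,$$
have a common point. By Helly's theorem, so does every finite collection of them. The sets indexed by a basis have compact intersection, so all the sets have a common point. ∎

**Proposition 5.** *Let $m\ge3$, and let $\mathcal R$ satisfy $(K_\varepsilon)$ for some $\varepsilon\ge0$. Then $\delta(\mathcal R)=O(\varepsilon\log m)$. If $\varepsilon=0$, then $\mathcal R$ is linear.*

*Proof.* Since $\delta(\mathcal R)\le\pi/2$, we may assume that $\varepsilon\log m$ is small. Propositions 3 and 4 give an invertible $L$ with $\|\psi(c)-\nu(Lc)\|\le\beta=O(\varepsilon\log m)$ for all $c\neq0$.

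Let $(a,w)\in\mathcal R$ and $\tilde w=L^{-\top}w$. If a unit vector $y$ satisfies $y^\top\tilde w\le0$, then $c=L^{-1}y$ satisfies $c^\top w\le0$. By (4), $y^\top a\le3\varepsilon+\beta<1$. The maximum of $y^\top a$ over these $y$ is $\sin\angle(\tilde w,a)$ if the angle is acute, and $1$ otherwise. Hence $\angle(\tilde w,a)\le\arcsin(3\varepsilon+\beta)$.

For $\varepsilon=0$, this says that $w$ is a positive multiple of $L^\top a$. The matrix $L^\top$ is positive definite because $a^\top w>0$ and every unit $a$ occurs. ∎

## V. Limits of CLF-CBF-DCP Control Design

We now solve the problem of Section III and apply the answer to the directions (2).

### A. Existence and Uniqueness of Solutions

**Theorem 1.** *For a design $\mathcal R$ with $m\ge3$, the following are equivalent.*

1. *Every independent family of at most three pairs is solvable.*
2. *For every such family and every $q$, (3) has at most one solution $z$.*
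3. *$\mathcal R$ is linear.*
4. *For every finite family and every $q$ such that $K=\{v:A^\top v+q\ge0\}$ is nonempty, (3) has a solution and the correction $v$ is unique.*

*Proof.* *1 ⇒ 3.* Let $U$ be a three-dimensional subspace with orthogonal projection $P_U$. The pairs $(a,P_Uw)$ with $(a,w)\in\mathcal R$ and $a\in U$ form a design in $U$. Projection does not change $A^\top W$, so this design satisfies $(K_0)$. By Proposition 5 in dimension three, $P_Uw$ is a positive multiple of $M_Ua$ for a linear map $M_U:U\to U$.

Fix $c\ne0$, and let $\mathcal N$ consist of the positive multiples of vectors in $\mathcal N_c$. If $c\in U$, then
$$\mathcal N\cap U=\{y\in U\setminus\{0\}:c^\top M_Uy\le0\}.$$
Any two vectors lie with $c$ in some $U$. Thus a nonzero sum of two elements of $\mathcal N$ belongs to $\mathcal N$. By induction, so does every nonzero nonnegative combination of independent elements of $\mathcal N$. But $c\notin\mathcal N$, since $a^\top w>0$ for all pairs. Hence $(K_0)$ holds for independent families of every size, and Proposition 5 shows that $\mathcal R$ is linear.

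*3 ⇒ 4.* After rescaling the $z_i$, we have $W=MA$. A vector $v$ arises from a solution of (3) exactly when $v\in K$ and $M^{-1}v$ is a nonnegative combination of the normals active at $v$. By Farkas' lemma, this is the condition in (F3) with $H=M^{-1}$, which is positive definite. This implication holds for every $m$.

*4 ⇒ 1.* Independent normals make $K$ nonempty.

*3 ⇒ 2.* The correction $v$ is unique by statement 4, and $W$ has independent columns.

*2 ⇒ 1.* Let $B=A^\top W$, and suppose that $y\ne0$ has $y_i(By)_i\le0$ for all $i$. Its positive and negative parts $y_+,y_-$ are then distinct solutions for
$$q=(By)_+-By_+=(By)_--By_-.$$
So no such $y$ exists, and (F1) applies. ∎

A nonlinear design might be expected to fail only for barriers that are almost incompatible. The next result measures how far this is true.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $m\ge3$ and $0<\varepsilon<1$.*

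*(a) If all independent families of a design $\mathcal R$ with margin above $\varepsilon$ are solvable, then $\delta(\mathcal R)\le C\varepsilon\log m$.*

*(b) All such families are solvable for the continuous design*
$$w(a)=a+\varepsilon\,\Lambda(a),\qquad \Lambda(a)_j=-a_j\log|a_j|, \tag{13}$$
*where $j$ indexes coordinates and $0\log0=0$. Its defect satisfies*
$$\delta\ge\arctan\frac{\varepsilon\log m}{8+4\varepsilon\log m}.$$

*The supremum of the defect over the designs in (a) is therefore $\Theta(\min\{1,\varepsilon\log m\})$.*

*Proof.* Part (a) follows from Proposition 5.

For (b), note that $a^\top\Lambda(a)\ge0$ for unit $a$, so (13) is a design. The inequality $st|\log(s/t)|\le|s^2-t^2|/2$, valid for $s,t>0$, gives
$$|y^\top\Lambda(a)-a^\top\Lambda(y)|\le\tfrac12\sum_j|a_j^2-y_j^2|\le1 \tag{14}$$
for unit vectors $a,y$.

Take an independent family with margin above $\varepsilon$, and $z\ge0$ with $\sum_i z_i=1$. Then $c=Az$ has $\|c\|>\varepsilon$. With $y=\nu(c)$, (14) yields
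$$y^\top Wz\ge\|c\|+\varepsilon\big(c^\top\Lambda(y)-1\big)\ge\|c\|-\varepsilon>0.$$
Thus $z^\top A^\top Wz>0$, and the family is solvable by (F2).

To bound the defect, suppose that $\angle(Lw(a),a)\le\theta<\pi/2$ for all unit $a$. The map (13) commutes with every signed permutation matrix $P$, so $P^\top LP$ has the same property as $L$. The nonzero vectors within angle $\theta$ of $a$ form a convex set. Hence the average of $P^\top LP$ over all $P$ has this property too. That average is a multiple of $I$, and the multiple is positive because $a^\top w(a)>0$. Therefore $\angle(w(a),a)\le\theta$ for all unit $a$.

Let $e=(1,0,\dots,0)^\top$, $e'=\nu((0,1,\dots,1)^\top)$, and $a=(e+e')/\sqrt2$. Then $w(a)=(\lambda e+\mu e')/\sqrt2$, with $\lambda=1+\frac\varepsilon2\log2$ and $\mu=1+\frac\varepsilon2\log(2(m-1))$. Consequently,
$$\tan\theta\ge\frac{\mu-\lambda}{\mu+\lambda}=\frac{\varepsilon\log(m-1)}{4+\varepsilon\log(4(m-1))}.$$
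The stated bound follows from $m-1\ge\sqrt m$ and $4(m-1)\le m^2$. ∎

*Remark.* The necessity arguments use only some $z\ge0$ with $A^\top Wz>0$. Selecting the magnitudes $z\geq0$ by a QP instead of complementarity therefore does not avoid them. They also cover directions that depend on the nominal input, if $\mathcal R$ is restricted to the barriers violated by $r$ and every normal occurs among these. This is the case when $f(x)\notin\operatorname{im}G(x)$, since $G^\top\nabla h$ and $\nabla h^\top(f+Gr)$ can then be prescribed independently. Some such restriction is needed. At a safe state of a fully actuated plant, the correction that stops the system satisfies every barrier constraint, and using it as the direction of every violated barrier always gives a solution.

*Remark.* The Lipschitz regularity obtained in [1, Thm. 1] does not carry over to two barriers for any linear design. The mechanism is that of Robinson's QP example [20], [21]. Choose unit vectors $a,d$ with $a^\top Md=0$, and take the two normals $\nu(a\pm\tau d)$. The corrections $v_\pm=M(a\pm\tau d)$ solve (3) for $q_\pm=-A^\top v_\pm$. They differ by $2\tau Md$, whereas $q_+-q_-$ is of order $\tau^2$. Near coincident normals, $v$ is thus not Hölder continuous in $(A,q)$ with any exponent above $1/2$.

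### B. Null-Space Forcing and Undesired Equilibria

With one barrier, the field $w_p$ in (2) can be chosen freely and its gain increased at will. With three barriers, only one form remains.

**Proposition 6.** *Under Assumption 1, let each barrier be assigned a vector $w_p$ with $\mathcal L_Gh\,w_p=0$. Call $k$ admissible if the design $w_h=\mathcal L_Gh^\top+kw_p$ satisfies statement 1 of Theorem 1.*

*(a) If $m$ is odd and some $k\ne0$ is admissible, then $w_p=0$ for some barrier, so (2) cannot hold for all barriers.*

*(b) If two distinct nonzero gains are admissible, then $w_p=\Omega\,\mathcal L_Gh^\top$ for one skew-symmetric matrix $\Omega$ common to all barriers. Conversely, every gain is admissible for $w_p$ of this form.*

*Proof.* Put $p=w_p/\|\mathcal L_Gh\|$. Since $a^\top(a+kp)=1$, Theorem 1 shows that an admissible gain satisfies
$$a+kp=Ma/Q(a),\qquad Q(a)=a^\top Ma,$$
for a positive definite $M$. If $m$ is odd, $M$ has a real unit eigenvector $a$. A barrier with this normal has $kp=0$, which proves (a).

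For (b), write this identity for the gains $k_1,k_2$, eliminate $p$, and homogenize. This gives the polynomial identity
$$\|a\|^2\big(k_2Q_2(a)M_1a-k_1Q_1(a)M_2a\big)=(k_2-k_1)\,Q_1(a)Q_2(a)\,a.$$
The polynomial $\|a\|^2$ is irreducible over $\mathbb R$, so it divides one of the quadratic forms, say $Q_1$. Then $M_1$ is a positive multiple of $I+k_1\Omega$ with $\Omega$ skew-symmetric, and $p=\Omega a$. The converse holds because $I+k\Omega$ is positive definite for all $k$. ∎

In case (b), condition (2) requires $\Omega$ to be invertible. With one barrier, a given nonzero safe state is an equilibrium for at most one gain, by the equilibrium condition in [1]. With several barriers, the remaining designs have stable equilibria that persist for all nonnegative gains.

We show this on the plant $\dot x=x+u$ used in [1], with $V=\|x\|^2/2$ and with $\alpha_l,\alpha_h$ equal to the identity. The nominal input is $r=-3x/2$, and the closed loop is
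$$\dot x=-x/2+v. \tag{15}$$

**Proposition 7.** *Let $x^*\ne0$, and let $\Omega(x)$ be continuous, skew-symmetric, and invertible near $x^*$. Use the directions $w_i=(I+k\Omega(x))\nabla h_i$ in (15). There are $m$ spherical obstacles, with $x^*$ on their boundaries and the origin outside them, and a neighborhood of $x^*$ from which every trajectory converges to $x^*$ for every $k\ge0$.*

*Proof.* The matrix $M_\theta(x)=(1-\theta)I+\theta\Omega(x)$ is invertible for $\theta\in[0,1]$. It is a positive multiple of $I+k\Omega(x)$ when $\theta=k/(1+k)$. The curve $\xi_\theta=M_\theta(x^*)^{-1}x^*$ satisfies $x^{*\top}\xi_\theta=(1-\theta)\|\xi_\theta\|^2$. For small $\tau>0$, it follows that $(x^*+\tau\xi_1)^\top\xi_\theta>0$ on all of $[0,1]$. This compact curve lies in an open half-space, and hence in the interior of a cone generated by independent unit vectors $a_1,\dots,a_m$.

Set $h_i(x)=\|x-x^*+Ra_i\|^2-R^2$ with $0<2R<\|x^*\|$. Near $x^*$, define $v(x)$ by
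$$\nabla h_i(x)^\top\big(-x/2+v(x)\big)=-h_i(x),\qquad i=1,\dots,m.$$
Then $v(x^*)=x^*/2$. By compactness, there is a neighborhood of $x^*$ on which $M_\theta(x)^{-1}v(x)$ is a positive combination of the $\nabla h_i(x)$ for every $\theta$. There $v(x)$ solves (3) for every $k\ge0$, and it is the only correction by the implication 3 ⇒ 4 of Theorem 1.

The functions $h_i$ are local coordinates, in which the closed loop is $\dot h_i=-h_i$. A small box in these coordinates is the required neighborhood. ∎

## VI. Evaluation

We illustrate the results on (15) with three cases that can be checked by hand. Here $e_i$ are the coordinate vectors.

**Case 1: pairs succeed and a triple fails.** Let $w_h$ be the componentwise cube of $\nabla h$. For independent gradients $b_1,b_2$, Hölder's inequality gives
$$|b_1^\top w_2|\,|b_2^\top w_1|<\|b_1\|_4^4\|b_2\|_4^4=(b_1^\top w_1)(b_2^\top w_2).$$
Every independent pair therefore gives a $P$ matrix. The design fixes the rays through the $e_i$ and through $\mathbf 1=\sum_i e_i$ without fixing all rays, so it is not linear for any $m\ge2$. Thus Theorem 1 fails if either three barriers or three inputs are replaced by two.

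In $\mathbb R^3$, take $h_i(x)=\|x-5e_i\|^2-17$. The state $x=t\mathbf 1$ is safe for $t\ge2$, and the sum of the three barrier constraints there reads
$$2(3t-5)\,\mathbf 1^\top v\ge3(5t-8)>0.$$
On the other hand, $\mathbf 1^\top w_i=8\big((t-5)^3+2t^3\big)$ is negative for $t<5/(1+2^{1/3})\approx2.21$. The controller is therefore undefined on an open set of safe states. At $t=2$, the normals are independent with margin $1/\sqrt{51}$, and the correction $v=\mathbf 1$ is safe.

**Case 2: normalizing the forcing.** In $\mathbb R^3$, horizontal circulation $w_p=e_3\times\nabla h$ gives a unique control for every gain and every feasible set of barriers. Now rescale this vector to the length of $\nabla h$, with any tangential choice where it vanishes. The tangential part of the direction then has no limit at $a=e_3$, so the design is not linear. By Theorem 1, for each $k\ne0$ it fails on some independent family of at most three barriers.

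**Case 3: mixing the signs.** The planar experiments in [1] use either sign of $w_p$. Assigning opposite signs to barriers with gradients $e_1$ and $e_2$ can give $w_1=e_1-ke_2$ and $w_2=e_2-ke_1$. Then $(e_1+e_2)^\top w_i=1-k$. For $k\ge1$, (3) has no solution when the nominal input violates both constraints.

## VII. Conclusion

For at least three inputs and directions assigned separately to barriers of all orientations, independently of the nominal input, solvability with three barriers reduces the freedom of the CLF-CBF-DCP controller to one positive definite matrix per state. Requiring solvability for all independent families of margin above $\varepsilon$ allows a defect of order $\min\{1,\varepsilon\log m\}$ and no more. A controller of the form (3) that needs more freedom must coordinate the directions of different barriers, use the nominal input, or restrict the barriers and nominal inputs that can occur together.
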